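\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amsfonts,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\1}{\mathbf 1}
\newcommand{\F}{\mathrm F}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{Clusters in Markov Chains via Sign Vectors:\\ A Short Proof of a Theorem of Cole and Kirkland}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T$ be the transition matrix of a finite Markov chain. Cole and Kirkland showed that if $I-T$ has a small positive singular value, with a left singular vector $u$ of mixed signs, then either the positive or the negative entries of $u$ mark out a cluster. We prove their theorem in two displayed lines, by multiplying the singular vector equation by the vector of signs of $u$. The proof needs no auxiliary lemma, and it divides the original error term by $\|u\|_1\ge 1$.
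\end{abstract}

\noindent\textbf{AMS classification numbers}: 15A18, 15B51, 60J10.

\tableofcontents

\section{Introduction and preliminaries}

A cluster in a Markov chain is a set of states that the chain is unlikely to leave in one step. Such sets model, among other things, the long-lived conformations of a molecule, and spectral methods are a standard way of finding them. Methods based on eigenvectors of the transition matrix $T$ are developed in \cite{DJ}, \cite{DHFS} and \cite{BCFKS}. A method based on singular vectors of $T$ is proposed in \cite{FMSV}, and its hypotheses are re-examined in \cite{Tif}.

Cole and Kirkland \cite{CK} use the Laplacian matrix $I-T$ instead. Their algorithm splits the states according to the signs of a unit left singular vector $u$ that belongs to a small singular value $\sigma$. The split is justified by \cite[Theorem~2.18]{CK}, which we regard as the main theorem of that paper. It says that if $u$ has mixed signs and $m$ nonzero entries, and the states are weighted by $|u|$, then one of the two sign classes is left with probability at most $\sigma\sqrt m$.

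The proof in \cite{CK}, which is the only one known to us, estimates the two classes separately. It must then show that at least one of the two estimates is good enough. That is the role of \cite[Lemma~2.19]{CK}, a min--max problem over nonnegative unit vectors, which is solved by shifting mass between coordinates until a one-variable optimisation remains.

In this paper we treat both classes at once. Pairing $u^\top(I-T)$ with the sign vector of $u$ bounds the \emph{total} weight that leaves the two classes. The total weight present is $\|u\|_1\ge1$, however it is divided between them, so no optimisation problem arises. The whole proof uses the nonnegativity of $T$, one application of the Cauchy--Schwarz inequality, and $\|u\|_1\ge\|u\|_2$.

The idea of adding the contributions of the two sign classes comes from the eigenvector setting. Dellnitz and Junge \cite{DJ} showed that, for a real eigenmeasure of a transfer operator with eigenvalue $\lambda<1$, the probabilities of remaining in the two classes sum to $1+\lambda$; see also \cite[Theorem~2.3]{JK}. Our argument is an inequality version of their computation, applied to a singular vector. Remark~\ref{rmk:nozeros} makes the connection explicit.

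\subsection{Outline}

\begin{itemize}
\item Section~\ref{subsec:defs} recalls how clustering is measured.
\item Section~\ref{subsec:main} contains the main theorem and its complete proof, followed by a remark and two examples.
\item Section~\ref{subsec:converse} treats the two results of \cite{CK} that bound singular values from above. It is independent of Section~\ref{subsec:main}.
\item Section~\ref{sec:open} lists two questions that our argument leaves open.
\end{itemize}

\subsection{Notation and definitions}

Matrices and vectors are real. A square matrix is \emph{stochastic} if it is nonnegative and all of its row sums equal $1$.
\begin{itemize}
\item $\1$ is an all-ones vector of the appropriate size, and $|u|$ is the vector of absolute values of the entries of $u$.
\item $\|\cdot\|_p$ stands for the $\ell_p$ vector norm and for the operator norm that it induces, and $\|\cdot\|_\F$ for the Frobenius norm. A \emph{unit vector} has $\ell_2$-norm $1$.
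\item $\sigma_i(A)$ is the $i$th largest singular value of $A$. Left and right singular vectors for a singular value $\sigma$ are unit vectors $u,v$ with $u^\top A=\sigma v^\top$ and $Av=\sigma u$.
\end{itemize}

\section{Main results}

\subsection{A measure of clustering}\label{subsec:defs}

Let $T$ be a stochastic matrix of order $n$, and let $u\in\R^n$ have both positive and negative entries. After relabelling the states, we may write
\begin{equation}\label{eq:partition}
u=\left[\begin{array}{c}u_1\\ \hline -u_2\\ \hline 0\end{array}\right],\qquad
T=\left[\begin{array}{c|c|c}T_{11}&T_{12}&T_{13}\\ \hline T_{21}&T_{22}&T_{23}\\ \hline T_{31}&T_{32}&T_{33}\end{array}\right],
\end{equation}
where $u_1\in\R^\ell$ and $u_2\in\R^{m-\ell}$ are positive vectors and the two partitions are conformal. The third block is empty when $m=n$.

\begin{defn}[Diagonal coupling entries]
For $j=1,2$, set
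\[\omega_j:=\frac{u_j^\top T_{jj}\1}{u_j^\top\1}.\]
\end{defn}

Thus $\omega_j$ is the probability that the chain, started in the $j$th class with distribution proportional to $u_j$, is still there after one step. It is the $j$th diagonal entry of the \emph{coupling matrix} \cite{DHFS,FMSV} with weights $|u|$, and is written $\omega_{|u|}(T;j,j)$ in \cite{CK}.

\subsection{Small singular value implies a large coupling entry}\label{subsec:main}

The bounds $1-\sigma\sqrt m$ and $1-\sigma\sqrt n$ below are the conclusion of \cite[Theorem~2.18]{CK}. That theorem also assumes that $1$ is a simple eigenvalue of $T$, which we do not need.

\begin{theorem}\label{thm:main}
Let $T$ be an $n\times n$ stochastic matrix, and let $\sigma$ be a singular value of $I-T$ with left and right singular vectors $u$ and $v$. If $u$ has the form \eqref{eq:partition}, then
\[\max\{\omega_1,\omega_2\}\ \ge\ 1-\frac{\sigma\sqrt m}{\|u\|_1}\ \ge\ 1-\sigma\sqrt m\ \ge\ 1-\sigma\sqrt n.\]
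\end{theorem}

\begin{proof}
Put $\omega=\max\{\omega_1,\omega_2\}$, and let $s^\top=[\,\1^\top\mid-\1^\top\mid 0^\top\,]$ be the sign vector of $u$, so that $u^\top s=\|u\|_1$ and $\|s\|_2=\sqrt m$. Since $T$ is nonnegative and $u_j^\top T_{jj}\1\le\omega\,u_j^\top\1$,
\begin{equation}\label{eq:signs}
u^\top Ts=u_1^\top T_{11}\1+u_2^\top T_{22}\1-u_1^\top T_{12}\1-u_2^\top T_{21}\1\ \le\ \omega\|u\|_1.
\end{equation}
Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
(1-\omega)\|u\|_1\ \le\ u^\top(I-T)s=\sigma v^\top s\ \le\ \sigma\sqrt m.
\end{equation}
The conclusion follows because $\|u\|_1\ge\|u\|_2=1$ and $m\le n$.
\end{proof}

\begin{remark}\label{rmk:nozeros}
If $u$ has no zero entries, the error term can be halved. In that case $T_{12}\1=\1-T_{11}\1$ and $T_{21}\1=\1-T_{22}\1$, so the equality in \eqref{eq:signs} gives
\begin{equation}\label{eq:identity}
u^\top(I-T)s=2(1-\omega_1)\,u_1^\top\1+2(1-\omega_2)\,u_2^\top\1.
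\end{equation}
The right side is at least $2(1-\omega)\|u\|_1$, and the left side is at most $\sigma\sqrt n$ by \eqref{eq:cs}. Therefore
\[\omega\ge1-\frac{\sigma\sqrt n}{2\|u\|_1}.\]

Identity \eqref{eq:identity} does not require $u$ to be a singular vector. If instead $u^\top T=\lambda u^\top$ with $\lambda\ne1$, then $u^\top\1=0$, so $u_1^\top\1=u_2^\top\1=\|u\|_1/2$. Then \eqref{eq:identity} reduces to $\omega_1+\omega_2=1+\lambda$, which is the identity of Dellnitz and Junge \cite{DJ}.
\end{remark}

The first inequality in Theorem~\ref{thm:main} can be an equality, even for arbitrarily small $\sigma$.

\begin{example}
For $a\in(0,1)$, take
\[T=\begin{bmatrix}1-a&0&a\\ 0&1-a&a\\ \frac12&\frac12&0\end{bmatrix},\qquad u=\frac1{\sqrt2}\begin{bmatrix}1\\-1\\0\end{bmatrix}.\]
Then $(I-T)u=au$ and $u^\top(I-T)=au^\top$, so $u$ is a left singular vector for $\sigma=a$. Here $m=2$ and $\|u\|_1=\sqrt2$, and so $\omega_1=\omega_2=1-a=1-\sigma\sqrt m/\|u\|_1$.
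\end{example}

The factor $\|u\|_1$ matters most when $u$ is spread over many states.

\begin{example}
For the $8\times8$ Courtois matrix, the first singular vector reported in \cite[Example~2.10]{CK} has no zero entries, and $\|u\|_1\approx2.61$. The bound of \cite{CK} is approximately $1-2.83\,\sigma$. Theorem~\ref{thm:main} gives approximately $1-1.08\,\sigma$, and Remark~\ref{rmk:nozeros} gives approximately $1-0.54\,\sigma$.
\end{example}

\subsection{Closeness to a direct sum implies small singular values}\label{subsec:converse}

Theorems~2.14 and~2.16 of \cite{CK} go in the opposite direction, and both follow from a single chain of inequalities. Its first step is standard, and is used in this setting by Cole \cite[proof of Theorem~2.3]{Cole}.

\begin{theorem}\label{thm:converse}
Let $S$ and $T$ be $n\times n$ stochastic matrices, where $S$ is a direct sum of $k\ge2$ stochastic matrices. Put $E=T-S$ and $\epsilon=\|E\|_\infty/2$. Then
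\[\sigma_{n-1}(I-T)\le\sigma_{n-k+1}(I-T)\le\|E\|_2\le\|E\|_\F\le\epsilon\sqrt{2n}.\]
\end{theorem}

\begin{proof}
The first and third inequalities hold for all matrices. The indicator vectors of the $k$ summands lie in the null space of $I-S$, so $\sigma_{n-k+1}(I-S)=0$. The second inequality now follows from Weyl's inequality $\sigma_i(A+B)\le\sigma_i(A)+\|B\|_2$ (see \cite{HJ}), with $A=I-S$ and $B=-E$.

Each row of $E$ has sum $0$ and $\ell_1$-norm at most $2\epsilon$, so its positive and negative parts each have $\ell_1$-norm at most $\epsilon$. In particular $|e_{ij}|\le\epsilon$ for all $i,j$, and hence $\|E\|_\F^2\le\epsilon\sum_{i,j}|e_{ij}|\le2n\epsilon^2$.
\end{proof}

\begin{remark}
The inequality $\sigma_{n-1}(I-T)\le\|E\|_\F$ is \cite[Theorem~2.16]{CK}. The inequality $\sigma_{n-k+1}(I-T)\le\epsilon\sqrt{2n}$ is \cite[Theorem~2.14]{CK}, with the bound $2\epsilon\sqrt n$ lowered by a factor of $\sqrt2$. Lemma~2.13 of \cite{CK} states that $\|E\|_2=2\epsilon\sqrt n$ when $E=\epsilon\1(e_i-e_j)^\top$ for distinct standard basis vectors $e_i,e_j$. That matrix in fact has norm $\epsilon\sqrt{2n}$, in agreement with our bound.
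\end{remark}

\section{Open problems}\label{sec:open}

\begin{itemize}
\item \textbf{Uniform weights.} Our proof relies on weighting the states by $|u|$. It does not address the problem, raised in \cite[Section~4]{CK}, of relating these weights to the coupling matrix with weights $\1$.
\item \textbf{Repeated splitting.} Theorem~\ref{thm:main}, like the original, concerns a single split. Is there a comparable bound for the coupling matrix of the final partition returned by the recursive algorithm of \cite{CK}?
\end{itemize}

\end{document}
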